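# A One-Step Proof of Stable Sparse Recovery via ℓ₁-Minimization

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Wang–Su error bound for ℓ₁-minimization under the sharp mutual incoherence condition $(2k-1)\mu<1$. Earlier proofs bound the error on $k$ coordinates and then treat the other coordinates by a second argument. Here a single coherence estimate, applied to a difference of two squares, bounds the whole error and gives a smaller constant. The same estimate handles the Dantzig selector. We also show that Wang and Su's bounds for nonsparse signals fail as stated, and we prove replacements.

## 1. Introduction

A basic task in compressed sensing is to estimate a vector $w\in\mathbb R^n$ with few nonzero entries from data

$$y=Aw+z. \tag{1}$$

Here $z\in\mathbb R^m$ is noise, and $A\in\mathbb R^{m\times n}$ is a known matrix whose columns $A_1,\dots,A_n$ are unit vectors in $\ell_2$. Two standard estimators are the solutions of

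$$(P_1)\qquad \min_x\ \{\|x\|_1:\ \|Ax-y\|_2\le\varepsilon\}$$

and of the Dantzig selector program of Candès and Tao [1],

$$(P_2)\qquad \min_x\ \{\|x\|_1:\ \|A^T(Ax-y)\|_\infty\le\varepsilon\}.$$

Their accuracy can be guaranteed in terms of the coherence $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$.

Without noise, every signal with at most $k$ nonzero entries is recovered exactly when

$$k<\frac12\Big(\frac1\mu+1\Big),\qquad\text{that is,}\qquad (2k-1)\mu<1. \tag{2}$$

This is due to Donoho and Huo [2] for pairs of orthonormal bases; general matrices are treated in [3, 4]. With noise, Donoho, Elad, and Temlyakov [5] proved stability of $(P_1)$ when $(4k-1)\mu<1$, and this range was enlarged in [6, 7]. Cai, Wang, and Xu [8] reached (2) and showed that it is sharp. The main theorem of Wang and Su [9, Theorem 2] refines their constant: under (2), if $\|z\|_2\le\varepsilon$, a solution $\widehat w$ of $(P_1)$ satisfies

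$$\|\widehat w-w\|_2\le\frac{2\sqrt{2(1+(k-1)\mu)}}{1-(2k-1)\mu}\,\varepsilon. \tag{3}$$

The proofs known to us that cover the full range (2) have two stages. Write $\delta=\widehat w-w$. The first stage controls the restriction $\delta_S$ of $\delta$ to $k$ coordinates by bounding $\langle A\delta,A\delta_S\rangle$ from both sides. It uses lower and upper eigenvalue bounds for $k$ columns, together with an estimate of a cross term. The second stage passes from $\delta_S$ to $\delta$. In [8] this takes a further coherence estimate for $\|A\delta\|_2^2$. In [9] it takes a sorting of the entries, a transfer of the cone condition to the $k$ largest ones, and an inequality for decreasing sequences. The later papers [10–12] also work in two stages.

Our proof has one stage. We apply the definition of $\mu$ once, to the right side of

$$\|A\delta\|_2^2\ \ge\ \|A\delta\|_2^2-\|Ah\|_2^2=\langle A(\delta+h),A(\delta-h)\rangle, \tag{4}$$

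where $h$ is $\delta$ multiplied by one constant on the support of $w$ and by another off it. No eigenvalue bound, sorting, tail inequality, or preliminary bound on $\delta_S$ is needed. The resulting constant is smaller than the one in (3).

The ingredients are classical. The choice $h=0$ is essentially the argument of [5], and polarization is a familiar tool in restricted isometry proofs such as [13]. Our contribution is the choice of $h$, which carries the argument of [5] to the sharp range (2).

Section 2 contains the coherence estimate. Section 3 states the results for sparse signals, and Section 4 treats arbitrary signals. The theorems are proved in Section 5.

## 2. Preliminaries

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For $S\subset\{1,\dots,n\}$, the vector $v_S$ agrees with $v$ on $S$ and vanishes on the complement $S^c$. We fix an integer $k\ge1$ satisfying (2) and put

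$$\rho=\frac{k\mu}{1+\mu},\qquad\text{so that}\qquad 1-2\rho=\frac{1-(2k-1)\mu}{1+\mu}>0. \tag{5}$$

The following inequality is the only property of $A$ that we use. Its case $u=v$ appears in [5].

**Proposition 1.** *For all $u,v\in\mathbb R^n$,*

$$\langle Au,Av\rangle\ge(1+\mu)\langle u,v\rangle-\mu\|u\|_1\|v\|_1. \tag{6}$$

*Proof.* Every entry of $E=A^TA-(1+\mu)I$ has absolute value at most $\mu$, so $u^TEv\ge-\mu\|u\|_1\|v\|_1$. □

## 3. Recovery of Exactly k-Sparse Signals

The main result concerns the $\ell_2$ constraint.

**Theorem 2.** *Assume (1) and (2), with $w$ $k$-sparse and $\|z\|_2\le\varepsilon$. Every solution $\widehat w$ of $(P_1)$ satisfies*

$$\|\widehat w-w\|_2\le\frac{2\sqrt{1+\mu}}{1-(2k-1)\mu}\,\varepsilon. \tag{7}$$

*In particular (3) holds, because $1+\mu<2\le2(1+(k-1)\mu)$.*

For the Dantzig selector we recover the bound of [8, Theorem 2.2] and [9, Theorem 3].

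**Theorem 3.** *Assume (1) and (2), with $w$ $k$-sparse and $\|A^Tz\|_\infty\le\varepsilon$. Every solution $\widehat w$ of $(P_2)$ satisfies*

$$\|\widehat w-w\|_2\le\frac{2\sqrt{2k}}{1-(2k-1)\mu}\,\varepsilon. \tag{8}$$

*Remark 4.* The proof of (7) applies to every feasible $\widehat w$ with $\|\widehat w\|_1\le\|w\|_1$, and in that generality the constant is attained. Let $n>2k$, and let the columns of $A\in\mathbb R^{(n-1)\times n}$ be the vertices of a regular simplex centered at the origin. With $\mathbf 1$ denoting the all-ones vector,

$$\mu=\frac1{n-1},\qquad \rho=\frac kn,\qquad A^TA=(1+\mu)I-\mu\mathbf 1\mathbf 1^T,\qquad A\mathbf 1=0. \tag{9}$$

Let $\delta$ equal $1/k$ on a set $S$ of size $k$ and $1/(n-k)$ elsewhere. Then $\|\delta\|_2^2=n/(k(n-k))$, and

$$\|A\delta\|_2^2=(1+\mu)\Big(\|\delta\|_2^2-\frac4n\Big)=(1+\mu)(1-2\rho)^2\|\delta\|_2^2.$$

So equality holds in (7) for $w=-\delta_S$, $\widehat w=\delta_{S^c}$, $y=A(w+\widehat w)/2$, and $\varepsilon=\|A\delta\|_2/2$. We do not claim that the constant is optimal for exact minimizers.

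This example also explains the choice of $h$ in Section 5. For (4) to lose nothing, $h$ must lie in the kernel of $A$, which is spanned by $\mathbf 1/n=\rho\delta_S+(1-\rho)\delta_{S^c}$.

## 4. Recovery of Nearly k-Sparse Signals

For arbitrary $w$, let $S$ index $k$ entries of largest absolute value, and put $\sigma=\|w_{S^c}\|_1$. Theorems 5–7 of [9] are stated in this setting. When $\varepsilon=0$, each of them asserts that

$$\|\widehat w-w\|_2\le\frac{2\mu\sqrt{2k}}{1-(2k-1)\mu}\,\sigma. \tag{10}$$

This assertion is false. Take the matrix (9) with $n=16$, and let $k=1$, $w=\mathbf 1$, and $z=0$. Then $y=0$, so $\widehat w=0$ and the error is $4$. But $\mu=1/15$ and $\sigma=15$, so the right side of (10) is $15\sqrt2/7<4$. The proofs in [9] reuse inequality (37) of that paper, which was derived only for sparse $w$.

Other bounds for arbitrary signals under (2) are given in [10, Theorem 1] and [11, Theorem 2.4]. The following versions reduce to Theorems 2 and 3 when $\sigma=0$. They are not used in the proofs of those theorems.

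**Theorem 5.** *Assume (1) and (2), with $\|z\|_2\le\varepsilon$. Every solution $\widehat w$ of $(P_1)$ satisfies*

$$\|\widehat w-w\|_2\le\frac{2\sqrt{1+\mu}}{1-(2k-1)\mu}\,\big(\varepsilon+\sqrt\mu\,\sigma\big). \tag{11}$$

**Theorem 6.** *Assume (1) and (2), with $\|A^Tz\|_\infty\le\varepsilon$. Every solution $\widehat w$ of $(P_2)$ satisfies*

$$\|\widehat w-w\|_2\le\frac{2\sqrt{(\varepsilon+\mu\sigma)\big(2k\varepsilon+(1+\mu)\sigma\big)}}{1-(2k-1)\mu}. \tag{12}$$

## 5. Proofs of the Theorems

Let $\delta=\widehat w-w$, and let $S$ and $\sigma$ be as in Section 4. Thus $\sigma=0$ when $w$ is $k$-sparse. We need the usual tube and cone conditions (see, e.g., [14]).

(A) Both $w$ and $\widehat w$ are feasible. Hence $\|A\delta\|_2\le2\varepsilon$ for $(P_1)$, and $\|A^TA\delta\|_\infty\le2\varepsilon$ for $(P_2)$.

(B) Minimality gives $\|w_S\|_1+\sigma\ge\|w+\delta\|_1\ge\|w_S\|_1-\|\delta_S\|_1+\|\delta_{S^c}\|_1-\sigma$. Hence

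$$\|\delta_{S^c}\|_1\le\|\delta_S\|_1+2\sigma.$$

*Proof of Theorem 2.* Put

$$h=c\big(\rho\,\delta_S+(1-\rho)\,\delta_{S^c}\big),\qquad c=2\sqrt{\frac{\rho}{1-\rho}}.$$

We have $0\le c\rho\le c(1-\rho)=2\sqrt{\rho(1-\rho)}\le1$, and (B) gives $\|\delta_{S^c}\|_1\le\|\delta_S\|_1\le\sqrt k\|\delta_S\|_2$. Therefore

$$\|\delta\pm h\|_1=(1\pm c\rho)\|\delta_S\|_1+\big(1\pm c(1-\rho)\big)\|\delta_{S^c}\|_1\le(2\pm c)\sqrt k\,\|\delta_S\|_2.$$

By (4), and by (6) with $u=\delta+h$ and $v=\delta-h$,

$$
\begin{aligned}
\frac{\|A\delta\|_2^2}{1+\mu}
&\ge\|\delta\|_2^2-\|h\|_2^2-\rho(4-c^2)\|\delta_S\|_2^2\\
&=\big(1-4\rho+\rho(1-\rho)c^2\big)\|\delta_S\|_2^2+\big(1-(1-\rho)^2c^2\big)\|\delta_{S^c}\|_2^2\\
&=(1-2\rho)^2\|\delta\|_2^2,
\end{aligned}
$$

since $(1-\rho)c^2=4\rho$. Now (A) and (5) give (7). □

*Proof of Theorem 3.* We look at the largest coordinate, as in Lounici's sup-norm analysis [15]. By (B), $\|\delta\|_1\le2k\|\delta\|_\infty$. Apply (6) with $u=\delta$ and with $v$ a signed coordinate vector such that $\langle\delta,v\rangle=\|\delta\|_\infty$. Together with (A), this gives

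$$2\varepsilon\ge(1+\mu)\|\delta\|_\infty-\mu\|\delta\|_1. \tag{13}$$

Hence $(1-(2k-1)\mu)\|\delta\|_\infty\le2\varepsilon$. Since $\|\delta\|_2^2\le\|\delta\|_1\|\delta\|_\infty\le2k\|\delta\|_\infty^2$, we obtain (8). □

*Proof of Theorem 5.* For this extension we use two choices of $h$, which play the roles of the two stages in [8, 10]. Put

$$\theta=\frac{\mu}{1+\mu},\quad \eta=\frac{2\varepsilon}{\sqrt{1+\mu}},\quad \kappa=2\sqrt\theta\,\sigma,\quad a=\|\delta_S\|_2,\quad t=2\sqrt{\rho(1-\rho)}\le1.$$

By (A), (4), and (6), every $h\in\mathbb R^n$ satisfies

$$\eta^2\ge\|\delta\|_2^2-\|h\|_2^2-\theta\|\delta+h\|_1\|\delta-h\|_1. \tag{14}$$

Also $\sqrt\theta\|\delta_S\|_1\le\sqrt\rho\,a$, and (B) gives $\sqrt\theta\|\delta_{S^c}\|_1\le\sqrt\rho\,a+\kappa$.

First take $h=\delta-\lambda\delta_S$ with $0\le\lambda\le1$, and write $g=(1-2\rho)a-\sqrt\rho\,\kappa$. Then (14) yields

$$\eta^2\ge\lambda(2-\lambda)a^2-\lambda\sqrt\rho\,a\big((4-\lambda)\sqrt\rho\,a+2\kappa\big)=2\lambda ag-(1-\rho)\lambda^2a^2.$$

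If $g>0$, the value $\lambda=g/((1-\rho)a)$ lies in $(0,1]$ and gives $g\le\sqrt{1-\rho}\,\eta$. The same bound is trivial if $g\le0$. It follows that

$$(1-2\rho)\sqrt\theta\,\|\delta\|_1\le(1-2\rho)(2\sqrt\rho\,a+\kappa)=2\sqrt\rho\,g+\kappa\le t\eta+\kappa.$$

Now take $h=0$ in (14). Since $(1-2\rho)^2=1-t^2$,

$$(1-2\rho)^2\|\delta\|_2^2\le(1-t^2)\eta^2+(t\eta+\kappa)^2\le(\eta+\kappa)^2.$$

By (5), this is (11). □

*Proof of Theorem 6.* Inequality (13) did not use sparsity, and (B) now gives $\|\delta\|_1\le2k\|\delta\|_\infty+2\sigma$. Solving these two inequalities, we get

$$\|\delta\|_\infty\le\frac{2(\varepsilon+\mu\sigma)}{1-(2k-1)\mu},\qquad \|\delta\|_1\le\frac{2\big(2k\varepsilon+(1+\mu)\sigma\big)}{1-(2k-1)\mu}.$$

Then (12) follows from $\|\delta\|_2^2\le\|\delta\|_1\|\delta\|_\infty$. □
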